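# Covariance-Aware Private Mean Estimation in Polynomial Time Without Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown, Gaboardi, Smith, Ullman, and Zakynthinou gave a sample-optimal $(\varepsilon,\delta)$-differentially private estimator for the mean of a $d$-dimensional Gaussian with unknown covariance. It takes exponential time, and they asked for a polynomial-time estimator with the same guarantee. We give one whenever $\log(1/\delta)\le d^{1/100}$ and $\max\{\alpha,\varepsilon\}\ge d^{-1/100}$, where $\alpha$ is the Mahalanobis error. It uses $O(d/\alpha^2+d/(\alpha\varepsilon))$ samples, with no logarithmic factors. A second estimator allows $\log(1/\delta)$ to be nearly $\sqrt d$ and handles all subgaussian distributions with $O(d/(\alpha^2\varepsilon))$ samples. Earlier efficient estimators need either $d\log(1/\delta)/\varepsilon$ or at least $d^{3/2}$ samples.

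Both estimators run a Langevin diffusion for an exponential mechanism whose score is only locally convex. We prove that local mixing is enough for privacy.

## 1 Introduction

A published statistic can expose the people whose records produced it, and in high dimensions even a sample mean does so. Differential privacy [DMNS06] prevents this, at a cost in samples and in computation. We show that, for a basic estimation problem, the computation can be made polynomial while the sample size stays within a constant factor of optimal.

**Background: Covariance-Aware Mean Estimation.** We observe $n$ independent samples with unknown mean $\mu\in\mathbb R^d$ and unknown covariance $\Sigma\succ0$. We want a private estimate $\tilde\mu$ with $\|\tilde\mu-\mu\|_\Sigma=\|\Sigma^{-1/2}(\tilde\mu-\mu)\|_2\le\alpha$, without prior bounds on $\mu$ or $\Sigma$. For Gaussian data, the main theorem of Brown et al. [BGSUZ21] achieves this with
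$$n\gtrsim \frac d{\alpha^2}+\frac{d+\log(1/\alpha\varepsilon)}{\alpha\varepsilon}+\frac{\log(1/\delta)}{\varepsilon}.\tag{1}$$
Their estimator uses Tukey depth and runs in exponential time. They left open whether (1) can be matched in time polynomial in the dimension.

**The Cost of Efficiency.** Brown, Hopkins, and Smith [BHS23] and Duchi, Haque, and Kuditipudi [DHK23] found polynomial-time estimators with sample size linear in $d$. The stronger bound, from [BHS23], is
$$n\gtrsim \frac d{\alpha^2}+\frac{d\sqrt{\log(1/\delta)}}{\alpha\varepsilon}+\frac{d\log(1/\delta)}{\varepsilon}.\tag{2}$$
Anderson, Bakshi, Majid, and Tiegel [ABMT25] separate $d$ from $\log(1/\delta)$, but use $\tilde O(d^2/\alpha^2+d/(\alpha\varepsilon)+\log(1/\delta)/\varepsilon)$ samples.

**Our Work: The Optimal Rate in Polynomial Time.** We remove both losses in (2).

**Theorem 1.1 (Informal).** *Suppose $\log(1/\delta)\le d^{1/100}$ and $\max\{\alpha,\varepsilon\}\ge d^{-1/100}$. There is a polynomial-time $(\varepsilon,\delta)$-differentially private estimator $\mathcal A$ such that, for data from any Gaussian or any centrally symmetric subgaussian distribution, with high probability*
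$$n\gtrsim \frac d{\alpha^2}+\frac d{\alpha\varepsilon}\quad\Longrightarrow\quad\|\mathcal A(x)-\mu\|_\Sigma\le\alpha .$$
*Only a constant factor is hidden.*

The formal statement is Theorem 3.3. It answers the question of [BGSUZ21] in this range, which includes every $\alpha$ when $\varepsilon$ is fixed and $\delta=1/\mathrm{poly}(d)$. The first term is needed without privacy. The second matches the known-covariance lower bound of [KMS22, Theorem C.4], which is stated for mean squared error and $\delta\le\tilde O(1/n)$.

**Smaller $\delta$ and Asymmetric Data.** A simpler version of the estimator covers much smaller $\delta$.

**Theorem 1.2 (Informal).** *Suppose $\log(1/\delta)\le\sqrt d/\log^4d$. There is a polynomial-time $(\varepsilon,\delta)$-differentially private estimator that achieves error $\alpha$ on any subgaussian distribution with $O(d/(\alpha^2\varepsilon))$ samples.*

The formal statement is Theorem 4.1. This rate is optimal when either $\alpha$ or $\varepsilon$ is constant. With both constant and $\delta$ at the end of the range, it replaces the $\tilde\Theta(d^{3/2})$ samples of (2) by $O(d)$.

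Our results do not match (1) for all parameters. The failure probability is $1/d$, and we do not prove the robustness to corruptions that the Tukey estimator has. We have not optimized the exponent $1/100$, the constants, or the running time.

### 1.1 Techniques

**A Smooth Score.** Let $\varphi$ be the empirical characteristic function, let $\theta=\max\{\alpha,\varepsilon\}$, and put $F=\theta^{-1}\arg\varphi-|\varphi|$. One record changes $F$ by $O(1/(\theta n))$. On Gaussian data, $F(v)$ is close to $\langle v,\mu\rangle/\theta+v^T\Sigma v/2-1$ near the origin. The Legendre transform of $F$ is therefore an affine-invariant score for the exponential mechanism [MT07], and it gives the optimal rate.

**Privacy from Local Mixing.** We do not know how to certify that $F$ is convex, so on worst-case data we cannot sample from this mechanism. We instead run a Langevin diffusion and test convexity only along its path. If the test has a non-negligible chance of passing, Gaussian isoperimetry shows that almost all paths see a convex function. The diffusion then forgets its past, and reversibility forces its law to be the exponential mechanism conditioned on some set. We show that the same set works for neighboring data sets. Thus the privacy loss is bounded by the sensitivity of $F$, with no factor $\sqrt{\log(1/\delta)}$.

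**Preprocessing.** This argument needs the whitened data points to be nearly orthogonal. We enforce that with weights that are stable in $\ell_1$. For $\theta=1$, near-orthogonality alone implies that the convexity test passes, by a theorem of Park and Pham [PP24]. This gives the larger range in Theorem 1.2.

### 1.2 Additional Related Work

**Private Estimation.** Liu, Kong, and Oh [LKO22] give a near-optimal exponential-time estimator for subgaussian data. Our tests follow propose-test-release [DL09]. Stable outlier weights appear in [TCKMS22, BHS23], and deletion bounds for leverage scores in [BHS23]. Ghazi et al. [GKKMS24] observed that subsampling turns a one-sided privacy guarantee into a two-sided one. Repetition with random stopping is due to Liu and Talwar [LT19].

**Sampling and Robust Estimation.** Bahmani [Bah20] used the empirical characteristic function for robust mean estimation. Ganesh and Talwar [GT20] analyze discretized Langevin dynamics through likelihood ratios, as we do in Appendix A. Bertazzi et al. [BJRD25] study privacy of nonconvex Langevin algorithms by perturbing the path. Our convexity test uses the entrywise $\ell_1$ relaxation of sparsity from [dEJL07].

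**Lower Bounds.** Diakonikolas, Hopkins, Pensia, and Tiegel [DHPT24, Section 7.3.2] give low-degree evidence that efficiency requires some restriction on $\delta$. For constant $\alpha,\varepsilon$, their tradeoff permits $O(d)$ samples only up to $\log(1/\delta)\approx\sqrt d$, the threshold in Theorem 1.2. It concerns estimators whose failure probability is also exponentially small, so we do not claim a matching lower bound. They also record the folklore use of pairwise inner products to certify that no small set of points is influential.

### 1.3 Organization

Section 2 fixes notation. Sections 3 and 4 prove Theorems 1.1 and 1.2. Appendix A gives the finite implementation, and Appendix B contains the remaining proofs.

## 2 Preliminaries

An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[\mathcal A(x)\in S]\le e^\varepsilon\Pr[\mathcal A(x')\in S]+\delta$ for every event $S$ and all $x,x'$ differing in one record. A distribution is *subgaussian* if $\mathbb Ee^{\langle v,x-\mu\rangle}\le e^{Cv^T\Sigma v}$ for all $v$, where $C$ is a known constant. It is *centrally symmetric* if $x-\mu$ and $\mu-x$ have the same law.

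We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Running times count real arithmetic, elementary functions, and Gaussian or uniform draws at unit cost.

The two mechanisms use the following parameters.

| | $L$ | $\theta$ | $\tau_0$ | $\tau$ | $\zeta$ |
|---|---|---|---|---|---|
| Section 3 | $d^{1/100}$ | $\max\{\alpha,\varepsilon\}\ge1/L$ | $L^{-48}$ | $L^{-20}$ | $L^{-6}$ |
| Section 4 | $d^{1/4}\log^{-3/2}d$ | $1$ | $d^{-1/2}\log d$ | $2\tau_0$ | $\log^{-1/4}d$ |

In both cases,
$$\eta=c_1\theta,\quad N=\frac{C_1d}{\theta^2},\quad \sigma=\frac{c_2}{\sqrt d},\quad r=\frac L{\sqrt d},\quad \bar r=r\sqrt{\log d},\quad T=d^3 .$$
We choose $c_1\le10^{-5}$ small, then $C_1\ge1/c_1$ large, then $c_2$ small, then a subsampling constant $c_3$ small. Finally, $d$ is at least a large constant $d_0$. Hidden constants never depend on $c_3$, nor on $C_1$ or $c_2$ in a bound that displays them. Substitution gives, in both cases,
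$$\big(\sqrt\tau+\bar r+\bar r\sqrt{N\tau}\big)/\theta=o(\zeta).\tag{3}$$

A quantity is *negligible* if it is $e^{-\Omega(L^2)}$, uniformly over data sets. An event holds *with overwhelming probability* (w.o.p.) if its complement is negligible. For subprobability measures, $\nu\lesssim_a\nu'$ means that $\nu(S)\le e^a\nu'(S)+\text{negligible}$ for all $S$.

Our tests accept a value $s$ with probability $\chi(s)$. Here $\chi(s)=\min\{1,e^{-L^2(s-1)}\}$ for $s\le2$, and $\chi(s)=0$ for $s>2$. For $0\le a\le1/2$,
$$\chi(s)\le e^{L^2a}\chi(s+a)+e^{-L^2/2}.\tag{4}$$

**Fact 2.1.** *Let $B$ be Brownian motion in $\mathbb R^d$. On a time interval of polynomial length starting at $t_0$, let $\omega_t=\sqrt2\int_{t_0}^te^{-(t-s)}f_s\,dB_s$, where $f$ is deterministic and $|f|\le a$.*

1. *W.o.p. $\|\omega\|_\infty=O(a\sqrt d)$. For a fixed unit vector $e$, w.o.p. $\sup_t|\langle e,\omega_t\rangle|=O(aL)$.*
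2. *If a set of paths has probability at least $1/2$, then $\omega$ is within uniform distance $as$ of it with probability at least $1-e^{-s^2/2}$.*

Part 1 is a standard Gaussian tail bound. Part 2 is Gaussian isoperimetry [Bor75], since a drift of unit $L^2$ norm added to $B$ moves $\omega$ by at most $a$.

## 3 Characteristic Function Mechanism

The mechanism has a sampler, which works on well-spread weighted data, and a preprocessing step that produces such data.

**Definition 3.1 (Admissibility).** Consider at most $4N$ points $x_j$ with weights $w_j\in[0,1]$, total weight $W\ge N/4$, weighted mean $\hat\mu$, and nonsingular weighted covariance $\hat\Sigma$. This sample is *admissible* if there is a matrix $G$, indexed by the support of $w$, with $G_{jj}\le2\eta$ and $|G_{ij}|\le2\tau$ for $i\ne j$, such that
$$\Big(\sum_j\beta_jt(x_j)\Big)^2\le(\beta^TG\beta)\sum_jw_jt(x_j)^2\tag{5}$$
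for every affine function $t$ and every vector $\beta$ indexed by that support. Two samples are *adjacent* if, after padding with zero weights to a common list of points, $\|w-w'\|_1\le6$.

**The potential.** Whiten an admissible sample, so that $\hat\mu=0$ and $\hat\Sigma=I$. Write $\mathbb E_w$ for the weighted average and $\varphi(v)=\mathbb E_we^{i\langle v,x\rangle}$. Then $|\varphi(v)-1|\le|v|^2/2$. So on the unit ball $\varphi=\rho e^{ib}$, with $\rho\ge1/2$ and $|b(v)|\le|v|^2$. Define
$$F=b/\theta-\rho .$$

Put $\psi_j=\langle v,x_j\rangle-b(v)$ and $z_j=x_j-\nabla b(v)$. Differentiating the identities $\mathbb E_w\sin\psi=0$ and $\mathbb E_w\cos\psi=\rho$ gives
$$\rho\nabla b=\mathbb E_w[x\cos\psi],\qquad\nabla\rho=-\mathbb E_w[x\sin\psi],$$
$$\rho\nabla^2b=-\mathbb E_w[zz^T\sin\psi],\qquad\nabla^2\rho=-\mathbb E_w[zz^T\cos\psi].$$
Since $\mathbb E_wx=0$ and sine and cosine are 1-Lipschitz, $|\nabla b|\le2|v|$ and $|\nabla\rho|\le|v|$. Moreover,
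$$\nabla^2F=\mathbb E_w[a\,zz^T],\qquad a_j=\cos\psi_j-\frac{\sin\psi_j}{\theta\rho},\qquad \mathbb E_wzz^T=I+\nabla b\nabla b^T.\tag{6}$$
Define
$$\Omega=\{v:|v|<\tfrac12,\ \tfrac12I\prec\nabla^2F(v)\prec2I\},\qquad 
\Delta(v)=\max_{e\ne0}\frac{|\mathbb E_w(a-1)\langle e,z\rangle^2|}{\mathbb E_w\langle e,z\rangle^2}.$$

**The convexity test.** One record can move $\Delta$ too much for a private test, so we use a relaxation. Let $q_j^\pm=5\pm\theta(a_j-1)\in[1,9]$. Define
$$\Lambda^\pm(v)=\max\Big\{\sum_jw_jq_j^\pm\min\{|t_j|^2,4\tau\}\ :\ \sum_jw_j|t_j-g_j|^2+\frac\tau\eta\sum_{i,j}w_iw_j|\langle g_i,g_j\rangle|\le1\Big\}.\tag{7}$$
Here $t_j=Rz_j$. The maximum is over linear maps $R$ from $\mathbb R^d$ to a Euclidean space and vectors $g_j$ in that space, so (7) is a semidefinite program. Set
$$\tilde\Delta=(\max\{\Lambda^+,\Lambda^-\}-5)/\theta,\qquad h(v)=20\max\{|v|,\tilde\Delta(v)\}.$$

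**Lemma 3.2.** *For an admissible sample, $|\tilde\Delta-\Delta|\le10^{-3}$. Consequently $\{h\le5\}$ lies in a compact subset of $\Omega$.*

The proof is in Appendix B.

**The diffusion.** Let $\sigma_t=\sigma\min\{1,(t+1)/T\}$ for $t\ge0$. Consider the continuous solution in $\Omega$ of
$$Y_t=\nabla F(V_t),\qquad dY_t=-V_t\,dt+\sqrt2\,\sigma_t\,dB_t,\qquad V_0=0.\tag{8}$$
For $t<0$, set $\sigma_t=0$ and $V_t=Y_t=0$. With $\omega_t=\sqrt2\int_{-\infty}^te^{-(t-s)}\sigma_s\,dB_s$, the equation becomes
$$\tfrac d{dt}(Y-\omega)=\omega-V.\tag{9}$$
Since $\nabla F$ is a local diffeomorphism on $\Omega$, the path $\omega$ determines a unique solution. It *stops* if it leaves every compact subset of $\Omega$. Let $H_t=\min\{4,\sup_{s\le t}h(V_s)\}$, with $H_t=4$ if the solution has stopped. Write $H=H_{3T}$.

> **Algorithm 1 (Sampler).** Input: an admissible sample.
> 1. Whiten the sample and solve (8) up to time $3T$.
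> 2. With probability $\chi(H)$, return the *candidate* $\hat\mu+\theta\hat\Sigma^{1/2}Y_{2T}$. Otherwise abort.

**The weights.** Preprocessing uses a *reference set* $Z$ to weight a second set $X$. Write $\bar x=(x,1)$, $\Sigma_Z=\sum_{z\in Z}\bar z\bar z^T$, and $P(x,x')=\bar x^T\Sigma_Z^{-1}\bar x'$. Define
$$D(Z)=\tau_0^{-1}\max\Big\{\max_{z\in Z}P(z,z)-\eta/4,\ \max_{z\ne z'\in Z}|P(z,z')|\Big\},$$
with $D(Z)=\infty$ if $\Sigma_Z$ is singular. Points are distinguished by their indices.

Suppose $D(Z)\le2$. Let $\gamma=\sqrt{\tau_0}$ and $\mathrm{sh}(a)=\mathrm{sign}(a)(|a|-\gamma)_+$. For $x_i,x_j\in X$, put
$$\tilde P_{ij}=P(x_i,x_j)+\sum_{z\in Z}\frac{\mathrm{sh}(P(x_i,z))\,\mathrm{sh}(P(x_j,z))}{1-P(z,z)}.$$
The sum adds in advance any large change that deleting a reference point would cause. With $[\cdot]$ denoting clipping to $[0,1]$, define the *conflict levels*
$$\ell_{ii}=\Big[\frac{2\tilde P_{ii}}\eta-1\Big],\qquad \ell_{ij}=\Big[\min\Big\{\frac{2|\tilde P_{ij}|}\tau-1,\ 2-\frac{\tilde P_{ii}}\eta,\ 2-\frac{\tilde P_{jj}}\eta\Big\}\Big]\quad(i\ne j).$$
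Let $\kappa_{ij}=4d^{4(\ell_{ij}-1)}$, and let $u$ be the positive solution of the matrix scaling equations
$$u_i+\sum_j\kappa_{ij}u_iu_j=1.\tag{10}$$
It exists and is unique, because $\lambda=\log u$ minimizes the coercive, strictly convex function $\sum_i(e^{\lambda_i}-\lambda_i)+\frac12\sum_{i,j}\kappa_{ij}e^{\lambda_i+\lambda_j}$. Give $x_i\in X$ the weight $[4u_i-2]$, and give each point of $Z$ the weight 1. Let $\Gamma=\sum_i(1-u_i)$.

### 3.1 Main Algorithm

> **Algorithm 2.**
> 1. Replace the data by $n_0=\lceil\theta N/(c_3\varepsilon)\rceil$ averages of disjoint batches of size $\lceil\theta^2/\alpha^2\rceil$.
> 2. Repeat $d^2$ times: with probability $1/(2d)$ return FAIL, and otherwise run the following *trial*.
>    - Independently put each point in $Z$ with probability $p_Z=\theta N/n_0$, in $X$ with probability $p_X=N/n_0$, and otherwise in neither.
>    - Abort the trial unless $|X|$ and $|Z|$ are within a factor 2 of their means.
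>    - Continue with probability $\chi(D(Z))$, and then with probability $\chi(\Gamma/L^3)$. Otherwise abort the trial.
>    - Run Algorithm 1 on the weighted sample $X\cup Z$. If it returns a point, return that point.
> 3. Return FAIL.

**Theorem 3.3 (Privacy and Accuracy).** *There are constants $C,d_0$, depending only on the subgaussian constant, with the following property. Let $d\ge d_0$ and $\alpha,\varepsilon,\delta\in(0,1]$ satisfy $\log(1/\delta)\le d^{1/100}$ and $\max\{\alpha,\varepsilon\}\ge d^{-1/100}$, and let*
$$n\ge C\Big(\frac d{\alpha^2}+\frac d{\alpha\varepsilon}\Big).$$
*Algorithm 2, implemented as in Appendix A, is $(\varepsilon,\delta)$-differentially private and runs in time $\mathrm{poly}(n)$ on every input. On $n$ independent samples from a centrally symmetric subgaussian distribution with mean $\mu$ and covariance $\Sigma\succ0$, it returns $\tilde\mu$ with $\|\tilde\mu-\mu\|_\Sigma\le\alpha$ with probability at least $1-1/d$.*

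For other parameters, append independent standard Gaussian coordinates to each record and drop them from the output. The theorem then holds with $d$ replaced by $\max\{d,d_0,\log^{100}(1/\delta),\max\{\alpha,\varepsilon\}^{-100}\}$.

### 3.2 Accuracy Analysis

Averaging preserves symmetry and the subgaussian constant, and divides the covariance by the batch size. It therefore suffices to obtain error $\theta$ for the batch averages. The number of records used is $O(d\theta/(\alpha^2\varepsilon))$, which is the claimed bound. The algorithm is affine equivariant, so we may assume that the averages have mean $0$ and covariance $I$. The size conditions hold w.o.p.

**Lemma 3.4.** *W.o.p., $D(Z)\le1$, $\Gamma\le1$, and all weights equal 1.*

*Proof.* By subgaussian concentration, w.o.p. every sampled point has $|\bar x|^2=O(d)$, and $\Sigma_Z\succeq|Z|I/2$ even after deleting any one point. Hence $P(x,x)=O(\theta/C_1)\le\eta/4$.

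For $x\in X$ and another sampled point $x'$, the vector $\Sigma_Z^{-1}\bar x'$ is independent of $x$ and w.o.p. has norm $O(d^{-1/2})$. So, for $1\le a\le L$,
$$|P(x,x')|=O(a/\sqrt d)\quad\text{with probability }1-O(e^{-\Omega(a^2)}).\tag{11}$$
The same holds for $x\in Z$, since $P_Z(x,x')=P_{Z-x}(x,x')/(1+P_{Z-x}(x,x))$.

Taking $a=L$ bounds all these entries by $\tau_0$. Thus $D(Z)\le1$, $\tilde P=P$, and all conflict levels vanish. Equation (10) then gives $1-u_i\le4|X|d^{-4}$. ∎

**Lemma 3.5.** *There is a constant $c_0\in(0,1/100]$, depending only on the subgaussian constant, such that w.o.p. $\|\nabla^2F(v)-I\|\le1/100$ for all $|v|\le c_0$.*

*Proof.* Before whitening, Lemma B.1 shows that $\nabla^2\varphi$ is within $O(\theta/\sqrt{C_1})$ of its population value on the unit ball. The same bound holds for the sample mean. By integration it holds for $\nabla\varphi$ and $\varphi$.

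The population characteristic function is real, by symmetry. Its Hessian is $-I+O(|v|)$, by the bound on third moments. Now $\nabla^2b$ and $\nabla^2\rho$ are Lipschitz functions of $(\varphi,\nabla\varphi,\nabla^2\varphi)$ in the relevant range. Therefore
$$\|\nabla^2b\|=O(\theta/\sqrt{C_1}),\qquad\|\nabla^2\rho+I\|=O(|v|+\theta/\sqrt{C_1}).$$
Whitening adds a linear function to $b$ and changes coordinates by a matrix $I+O(\theta/\sqrt{C_1})$. Take $c_0$ small and $C_1$ large. ∎

*Proof of accuracy in Theorem 3.3.* While $|V_t|\le c_0$, we have $Y_t=A_tV_t$ for a symmetric matrix $A_t$ with spectrum in $[1/2,2]$. By (9),
$$\tfrac d{dt}|Y-\omega|\le-\tfrac12|Y-\omega|+|\omega|.$$
Hence $|V_t|\le6\|\omega\|_\infty$, which is $O(c_2)<c_0$ w.o.p. So the path never leaves this ball. By (6) and Lemmas 3.2 and 3.5, $H\le1/2$, and the sampler returns its candidate. The error is at most $|\hat\mu|+2c_0\theta\|\hat\Sigma\|^{1/2}\le\theta$.

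The first trial is run with probability $1-1/(2d)$, and w.o.p. it returns an accurate point. ∎

### 3.3 Privacy Analysis

From now on the data are arbitrary. Lemmas 3.7–3.10 and Proposition 3.11 hold for both rows of the parameter table.

#### 3.3.1 Implications of Preprocessing

The next two lemmas are proved in Appendix B.

**Lemma 3.6 (Stable Weights).** *Suppose the size conditions hold and $D(Z)\le2$.*

1. *If $\Gamma\le2L^3$, the weighted sample is admissible.*
2. *Adding a point to $X$ changes $w$ by at most 5 in $\ell_1$, and $\Gamma$ by at most 2.*
3. *Deleting a point from $Z$ increases $D$ by at most $8\tau_0$. If $\Gamma\le2L^3$, it changes $w$ by at most $1+o(1)$ in $\ell_1$, and $\Gamma$ by $o(1)$.*

When comparing adjacent samples, we use coordinates that whiten the first. Primes refer to the second sample, whose covariance we write as $S^2=I+E$. The function $F'=b'/\theta-\rho'$ is formed from its characteristic function in these coordinates. Since $\tilde\Delta'$ is affine invariant, its test is $h'(v)=20\max\{|Sv|,\tilde\Delta'(v)\}$.

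**Lemma 3.7 (Adjacent Samples).** *For adjacent admissible samples:*

1. *The trace norm of $E$ is at most $1/8$.*
2. *On $|v|\le1/2$, we have $|F-F'|=O(1/(\theta N))$ and $|\nabla F-\nabla F'|\le r$.*
3. *If $|v|\le1/4$, $|v'-v|\le\bar r$, and $|Ev|\le\bar r$, then $|h(v)-h'(v')|\le\zeta$.*

Part 3 also applies to a sample and itself. In particular, if $h(v)\le4$, then the ball of radius $\bar r$ about $v$ lies in a fixed compact subset of $\Omega$.

#### 3.3.2 Stability and Concentration of Paths

**Lemma 3.8.** *Let $V$ solve (9) on an interval starting at $t_0$, with $h(V_t)\le4$ throughout. Let $V',Y',\omega'$ be continuous and satisfy*
$$\tfrac d{dt}(Y'-\omega')=\omega'-(I+E)V',\qquad\|E\|\le1/8.$$
*Suppose that $s<\bar r/60$ bounds each of $|V'_{t_0}-V_{t_0}|$, $|\omega_t'-\omega_t|$, $|EV_t|$, and $|Y'_t-\nabla F(V'_t)|$. Then $|V'_t-V_t|\le60s$.*

*Proof.* Put $\Xi=(Y'-\omega')-(Y-\omega)$. While $|V'-V|\le\bar r$, the average $A$ of $\nabla^2F$ along the segment from $V$ to $V'$ has spectrum in $[1/2,2]$. We have $A(V'-V)=\Xi+e$ with $|e|\le2s$, and
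$$\dot\Xi=(\omega'-\omega)-EV-(I+E)A^{-1}(\Xi+e).$$
Thus $\frac d{dt}|\Xi|\le-|\Xi|/4+7s$. Initially $|\Xi|\le4s$, so $|\Xi|\le28s$ throughout. This gives $|V'-V|\le60s<\bar r$. ∎

In each application, Lemmas 3.2 and 3.7 also show that $V'$ does not stop on the interval.

We will need continuity in time. Let $\upsilon=d^{-2}$. W.o.p., the noise in (8) moves by $O(1/d)$ on every time interval of length $\upsilon$ in $[0,4T]$. On this event,
$$h(V_t)\le4\quad\Longrightarrow\quad |V_s-V_t|=O(1/d)\ \text{ for }t\le s\le t+\upsilon.\tag{12}$$

Let $M_t$ be a median of $H_t$, and write $M=M_{3T}$. Call the sample *tame up to $t$* if $M_t\le3$. In the next lemma, a stopped solution is assigned the value 0.

**Lemma 3.9 (Concentration).** *Let $t_1\le3T$. W.o.p., $|H_{t_1}-M_{t_1}|\le\zeta$. If the sample is tame up to $t_1$, the following also hold, with absolute constants $c,C$.*

1. *For each $t\le t_1$ there is an event $\mathcal E_t$, holding w.o.p., such that for every 1-Lipschitz $f$ and $a\ge0$,*
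$$\Pr[\mathcal E_t,\ f(V_t)\ge\operatorname{med}f(V_t)+a]\le3e^{-ca^2/\sigma^2}.$$
2. *For each unit vector $e$ and $t\le t_1$, $\mathbb E\langle e,V_t\rangle^2\le C\sigma^2$. For each such $e$, w.o.p. $\sup_{t\le t_1}|\langle e,V_t\rangle|=O(r)$.*

*Proof.* By Lemmas 3.7 and 3.8, driving paths at uniform distance at most $r$ give values of $H_{t_1}$ within $\zeta$. Apply Fact 2.1(2) to the sets $\{H_{t_1}\le M_{t_1}\}$ and $\{H_{t_1}\ge M_{t_1}\}$. This proves the first claim.

For part 1, we use the rotation argument of Maurey and Pisier [Pis86]. Let $\omega'$ be an independent copy of $\omega$, and let $\omega^\phi=\omega\sin\phi+\omega'\cos\phi$. Let $\mathcal G$ be the event that $H_t(\omega^\phi)<4$ for all $\phi\in[0,\pi/2]$. It holds w.o.p., by a union bound over a grid of spacing $1/d$ and the preceding paragraph.

Where $H_t(\omega^\phi)<4$, the solution of (9) is differentiable in its driving path. By Lemma 3.8, the derivative has norm at most 60. For smooth $f$, the quantity $\frac d{d\phi}f(V_t(\omega^\phi))$ is therefore a linear functional of $\partial_\phi\omega^\phi$ of norm at most 60, and this functional depends only on $\omega^\phi$. The path $\partial_\phi\omega^\phi$ is an independent copy of $\omega^\phi$, and its one-dimensional marginals have variance at most $\sigma^2$. So the derivative is conditionally a centered Gaussian with variance at most $(60\sigma)^2$. Jensen's inequality in $\phi$ gives
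$$\mathbb E\big[1_{\mathcal G}\,e^{\lambda(f(V_t(\omega))-f(V_t(\omega')))}\big]\le e^{(30\pi\sigma\lambda)^2/2}.$$
This extends to Lipschitz $f$ by approximation.

Let $\mathcal E_t=\{\Pr[\mathcal G\mid\omega]\ge0.9\}$. Given $\omega\in\mathcal E_t$, with probability at least $0.4$ the event $\mathcal G$ holds and $f(V_t(\omega'))$ is at most the median. Markov's inequality proves part 1.

For part 2, we first bound the mean. Let $\hat Y$ be the solution with the delayed schedule $\sigma_{t-\upsilon}$ and the same Brownian motion. Then $\hat Y_t$ has the law of $Y_{t-\upsilon}$. The schedules differ by at most $2\sigma/T$, so Fact 2.1 and Lemma 3.8 give $|\hat Y_t-Y_t|=O(1/T)$ w.o.p. Hence $|\mathbb EY_t-\mathbb EY_{t-\upsilon}|=O(1/T)$. By (8) and (12), this difference of means is also $-\upsilon\,\mathbb EV_t+O(\upsilon/d)$. Exceptional events contribute negligibly, since $|V|\le1/2$ and $|Y|=O(1/\theta)$. Thus $|\mathbb EV_t|=O(1/d)\le\sigma$.

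Part 1, applied to $\pm\langle e,\cdot\rangle$, now gives the moment bound and the w.o.p. bound at each fixed time. A union bound and (12) handle all times. ∎

#### 3.3.3 Local Equilibrium

Let $K(v,\cdot)$ be the law after time $T$ of the solution started at $v$ with constant noise level $\sigma$. Stopped paths contribute no mass. Define
$$U(v)=\langle v,\nabla F(v)\rangle-F(v),\qquad\pi(dv)=e^{-U(v)/\sigma^2}\det\nabla^2F(v)\,dv\quad\text{on }\Omega.$$
In the local coordinate $y=\nabla F(v)$ we have $\nabla_yU=v$. Equation (8) is therefore the Langevin diffusion for $U$ on $\Omega$, with the flat metric pulled back by $\nabla F$, killed on exit. Such a minimal diffusion is symmetric with respect to its weighted volume measure [Gri09, Chapter 7]:
$$\pi(dv)K(v,dv')=\pi(dv')K(v',dv).\tag{13}$$
This does not require $\nabla F$ to be injective. Below, $\|\cdot\|_{TV}$ is the largest difference in the mass of a set.

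**Lemma 3.10 (Mixing).** *Suppose $M\le3$, and let $p$ be the law of $V_{2T}$. There is a negligible $\nu$ such that, w.o.p., every $v$ within $\bar r/5$ of $V_{2T}$ satisfies $\|K(v,\cdot)-p\|_{TV}\le\nu$.*

*Proof.* Let $\mathrm{bad}(v)$ be the probability that the constant-noise solution from $v$ does not keep $h\le4$ for time $T$. We first show that
$$|v'-v|\le\bar r/5\quad\Longrightarrow\quad\|K(v,\cdot)-K(v',\cdot)\|_{TV}\le\mathrm{bad}(v)+\text{negligible}.\tag{14}$$
Drive both solutions by the same noise until time $T-1$. While the first keeps $h\le4$, we have $\frac d{dt}(Y'-Y)=-A^{-1}(Y'-Y)$, with $A$ as in Lemma 3.8. So $|V'_t-V_t|\le4e^{-t/2}|v'-v|<\bar r$, and $\xi=Y'_{T-1}-Y_{T-1}$ has norm at most $e^{-T/3}$.

In the last unit of time, add the drift $V'_t-V_t-\xi$ to $Y'$. Then $Y'_t-Y_t=(T-t)\xi$, so the paths meet at time $T$. Switch off this drift if the first path violates $h\le4$. The drift has norm at most $3e^{-T/3}$, so it changes the law negligibly by Girsanov's theorem. This proves (14).

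We next join two independent states by short steps. Take independent Brownian motions $B,B'$ on $[-2T,0]$. For $k=0,\dots,T$, let $V^k$ be the solution with schedule $t\mapsto\sigma_{t+T+k}$, driven by
$$B\cos\frac{\pi k}{2T}+B'\sin\frac{\pi k}{2T}.$$
Then $V_0^k$ has the law of $V_{T+k}$. By Lemma 3.9 and the Markov property, $\mathbb E\,\mathrm{bad}(V_0^k)$ is negligible. Consecutive driving paths differ by $O(1/T)$ w.o.p., and by Lemma 3.8 so do consecutive solutions. Summing (14) shows that $\mathbb E\|K(V_0^0,\cdot)-K(V_0^T,\cdot)\|_{TV}$ is negligible.

The states $V_0^0$ and $V_0^T$ are independent, and $\mathbb EK(V_0^0,\cdot)=p$. Hence $\mathbb E\|K(V_{2T},\cdot)-p\|_{TV}$ is negligible. Markov's inequality and (14) finish the proof. ∎

**Proposition 3.11.** *Consider adjacent admissible samples with $M\le5/2$. Then $|M-M'|\le3\zeta$, and the laws of their candidates are related by $\lesssim_{O(\theta)}$ in both directions.*

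*Proof.* **Coupling the paths.** In the first sample's coordinates, the second diffusion can be realized as
$$Y'=\nabla F'(V'),\qquad \tfrac d{dt}(Y'-S\omega)=S\omega-(I+E)V',\qquad V'_0=0.$$
The candidates are $\theta Y_{2T}$ and $\theta Y'_{2T}$.

Apply Fact 2.1(1) and Lemma 3.9(2) to the eigenvectors of $E$. Both $E$ and $S-I$ have trace norm at most $1/8$, so w.o.p. $|(S-I)\omega_t|$ and $|EV_t|$ are $O(r)$ for all $t\le3T$. Lemmas 3.7 and 3.8 give $|V_t'-V_t|=O(r)$ and $|H-H'|\le\zeta$ w.o.p. By Lemma 3.9, $|M-M'|\le3\zeta$. Thus Lemma 3.10 applies to both samples.

**Matching the state spaces.** Let $\Omega_0=\{v:h(v)\le4,\ |Ev|\le\bar r\}$. For $v\in\Omega_0$, the ball of radius $\bar r$ about $v$ lies in both state spaces. On it, the Hessians of $F$ and $F'$ have spectrum in $[1/3,3]$. Hence there is a unique point $\iota(v)$ in this ball with $\nabla F'(\iota(v))=\nabla F(v)$, and $|\iota(v)-v|\le3r$.

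The map $\iota$ is injective: two points with the same image are within $6r$ and have the same gradient. Locally $\iota=(\nabla F')^{-1}\circ\nabla F$, so it carries $\det\nabla^2F\,dv$ to $\det\nabla^2F'\,dv$. With $y=\nabla F(v)$, the values $U(v)$ and $U'(\iota(v))$ are the maxima of $\langle\cdot,y\rangle-F$ and $\langle\cdot,y\rangle-F'$ over the same ball. Therefore
$$\frac{|U(v)-U'(\iota(v))|}{\sigma^2}=O\Big(\frac d{\theta N}\Big)=O(\theta).\tag{15}$$

**A common conditioning set.** Let
$$A=\{v\in\Omega_0:\ \|K(v,\cdot)-p\|_{TV}\le\nu,\ \|K'(\iota(v),\cdot)-p'\|_{TV}\le\nu\}.$$
By the coupling and Lemma 3.10, w.o.p. every point within $O(r)$ of $V_{2T}$ belongs to $A$. These points include $V_{2T}$. They also include the local solution $v$ of $\nabla F(v)=\nabla F'(V'_{2T})$, which has $\iota(v)=V'_{2T}$. So $\pi(A)>0$, and both $p(A)$ and $p'(\iota(A))$ are negligibly far from 1.

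For $A_1\subseteq A$, symmetry (13) gives
$$\int_AK(v,A_1)\,\pi(dv)=\int_{A_1}K(v,A)\,\pi(dv).$$
Divide by $\pi(A)$. Up to negligible error, the left side becomes $p(A_1)$ and the right side becomes $\pi(A_1\mid A)$. Thus $p$ is negligibly far from $\pi(\cdot\mid A)$. Likewise, $p'$ is negligibly far from $\pi'(\cdot\mid\iota(A))$.

After identification by $\iota$, these conditional measures have density ratio $e^{\pm O(\theta)}$, by (15). Identified points give the same candidate. ∎

#### 3.3.4 Proof of Differential Privacy

**The sampler.** Let $\mathcal S,\mathcal S'$ be the subprobability laws of the point returned by Algorithm 1 on adjacent admissible samples. If $M>5/2$, then $\mathcal S$ has negligible mass by Lemma 3.9. Otherwise, w.o.p. $\chi(H)\le\chi(M-\zeta)$ and $\chi(H')\ge\chi(M+4\zeta)$. Since $L^2\zeta\le\theta$, Proposition 3.11 and (4) give, in either case,
$$\mathcal S\lesssim_{O(\theta)}\mathcal S'.\tag{16}$$

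**One trial.** Let $\mathcal T_{X,Z}$ be the subprobability law of the point returned by a trial, given $X$ and $Z$. When the size conditions hold on both sides, Lemma 3.6, (4), and (16) give
$$\mathcal T_{X+x,Z}\lesssim_{O(\theta)}\mathcal T_{X,Z},\qquad\mathcal T_{X,Z}\lesssim_{O(\theta)}\mathcal T_{X+x,Z},\qquad\mathcal T_{X,Z+x}\lesssim_{O(1)}\mathcal T_{X,Z}.$$
Indeed, if a preprocessing test has acceptance probability zero on the right, the left side has negligible mass. If all these probabilities are positive on both sides, the two samples are admissible and adjacent.

Neighboring inputs $x,x'$ differ in one batch average. W.o.p. the size conditions hold wherever this point is placed. Conditioning on its placement, the law of a trial is
$$\mathcal T_x=(1-p_X-p_Z)\mathcal T^0+p_X\mathcal T^X+p_Z\mathcal T^Z,$$
where $\mathcal T^0$ is the same for $x$ and $x'$. Up to negligible error,
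$$e^{-O(\theta)}\mathcal T^0\le\mathcal T^X\le e^{O(\theta)}\mathcal T^0,\qquad 0\le\mathcal T^Z\le O(1)\mathcal T^0.$$
Since $\theta p_X+p_Z\le2c_3\varepsilon$, both $\mathcal T_x$ and $\mathcal T_{x'}$ lie between $(1\pm O(c_3\varepsilon))\mathcal T^0$, again up to negligible error. For small $c_3$, this gives $\mathcal T_x\lesssim_{\varepsilon/2}\mathcal T_{x'}$, and symmetrically.

**Repetition.** Put $\beta=1/(2d)$. Removing the limit of $d^2$ rounds changes the output law by at most $e^{-d/2}$. Without the limit, an event $S$ has probability
$$\frac{\beta\,1[\mathrm{FAIL}\in S]+(1-\beta)\mathcal T_x(S)}{\beta+(1-\beta)\mathcal T_x(\mathbb R^d)}.$$
Replacing $x$ by $x'$ changes the numerator and denominator each by a factor of at most $e^{\varepsilon/2}$, plus a negligible amount. The denominator is at least $\beta$. So the algorithm is $(\varepsilon,e^{-\Omega(L^2)})$-differentially private. Since $\log(1/\delta)=o(L^2)$, this and Appendix A prove Theorem 3.3. ∎

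## 4 Unweighted Mechanism

Our second estimator is Algorithm 2 with the second row of the parameter table and with $p_X=0$. Thus $\theta=1$, the set $X$ is empty, and the sampler runs on $Z$ with unit weights.

**Theorem 4.1 (Privacy and Accuracy).** *There are constants $C,d_0$, depending only on the subgaussian constant, with the following property. Let $d\ge d_0$ and $\alpha,\varepsilon,\delta\in(0,1]$ satisfy $\log(1/\delta)\le\sqrt d/\log^4d$, and let $n\ge Cd/(\alpha^2\varepsilon)$. The unweighted mechanism is $(\varepsilon,\delta)$-differentially private and runs in time $\mathrm{poly}(n)$. On $n$ independent subgaussian samples with mean $\mu$ and covariance $\Sigma\succ0$, its output satisfies $\|\tilde\mu-\mu\|_\Sigma\le\alpha$ with probability at least $1-1/d$.*

Here $L^2\zeta$ is large, so the earlier proof of (16) fails. We show instead that the convexity test passes on every input that reaches it.

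### 4.1 Convexity Along the Path

We use two published results. Let $J_p$ be the random subset of $[m]$ that contains each element independently with probability $p$.

**Lemma 4.2 (Bourgain–Tzafriri; [Tro08, Theorem 5]).** *For each $a\in(0,1)$ there is $p\in(0,1)$ such that the following holds for all large $m$. If an $m\times m$ matrix $Q$ has norm 1 and entries at most $\log^{-2}m$ in absolute value, then $\mathbb E\|Q_{J_pJ_p}\|\le a$.*

**Lemma 4.3 ([PP24, Theorem 1.2]).** *There is an absolute constant $K_0$ with the following property. Let $\Psi(J)=\sup_\lambda\sum_{j\in J}\lambda_j$, where $\lambda$ ranges over a family of nonnegative vectors and $0<\mathbb E\Psi(J_p)<\infty$. There is a family $\mathcal I$ of sets with $\sum_{I\in\mathcal I}p^{|I|}\le1/2$ such that every $J$ with $\Psi(J)\ge K_0\,\mathbb E\Psi(J_p)$ contains a member of $\mathcal I$.*

**Proposition 4.4.** *If $N/2\le|Z|\le2N$ and $D(Z)\le2$, then $M\le1/2$.*

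*Proof.* The sample is admissible with $G=P$, by Cauchy–Schwarz. Here $P=(P(z,z'))_{z,z'\in Z}$ is the orthogonal projection onto the vectors of values of affine functions. Thus
$$\Psi(J):=\|P_{JJ}\|=\sup\Big\{\sum_{j\in J}t(x_j)^2:\ t\text{ affine},\ \sum_jt(x_j)^2=1\Big\}.$$
The diagonal entries of $P$ are at most $c_1$. Its off-diagonal part has norm at most 1 and entries at most $2\tau_0$. Either this norm is already below $10^{-4}/K_0$, or we can rescale and apply Lemma 4.2. For small $c_1$, we obtain an absolute constant $p$ with $K_0\,\mathbb E\Psi(J_p)\le10^{-3}$. Let $\mathcal I$ be the family from Lemma 4.3. Its members are nonempty.

Suppose the sample is tame up to $t$. Put $J=\{j:|\langle V_t,x_j\rangle|>10^{-3}\}$. For a fixed nonempty $I$, the function $f(v)=\sum_{j\in I}|\langle v,x_j\rangle|$ is $\sqrt{|I|W}$-Lipschitz. Since $|x_j|^2\le W$, Lemma 3.9(2) bounds the median of $f(V_t)$ by $2\sqrt C\,|I|\sigma\sqrt W$. Now $\sigma\sqrt W\le c_2\sqrt{2C_1}$, and $I\subseteq J$ implies $f(V_t)>10^{-3}|I|$. For small $c_2$, Lemma 3.9(1) therefore gives
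$$\Pr[\mathcal E_t,\ I\subseteq J]\le(p/10)^{|I|}.$$
Summing over $\mathcal I$ shows that $\Pr[\mathcal E_t,\ \Psi(J)\ge10^{-3}]\le1/20$. Also $\mathbb E|V_t|^2\le Cc_2^2$, so $\Pr[|V_t|>10^{-3}]\le1/20$.

When $|V_t|\le10^{-3}$, equation (6) gives $|a_j-1|\le3|\psi_j|\le6\cdot10^{-3}$ for $j\notin J$. Always $|a_j-1|\le4$. Hence $\Delta(V_t)\le6\cdot10^{-3}+4\Psi(J)$. With probability at least $0.8$, then, $H_t<4$ and $h(V_t)\le1/4$. By Fact 2.1(2) and Lemmas 3.7 and 3.8, we conclude that
$$\text{tame up to }t\quad\Longrightarrow\quad h(V_t)\le\tfrac14+\zeta\ \text{ w.o.p.}\tag{17}$$

We finish by induction over multiples of $\upsilon$. Initially $M_0=h(0)\le1/2$. If $M_t\le1/2$, then Lemma 3.9 and (12) give $H_{t+\upsilon}\le1/2+2\zeta$ w.o.p. So the sample is tame up to $t+\upsilon$. Apply (17) at every multiple of $\upsilon$ up to that time, and use (12) between them. This gives $H_{t+\upsilon}\le1/4+2\zeta$ w.o.p., and hence $M_{t+\upsilon}\le1/2$. The induction carries only a bound on a median, so failure probabilities do not accumulate. ∎

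### 4.2 Accuracy and Privacy

*Proof of Theorem 4.1.* By Proposition 4.4 and Lemma 3.9, the sampler returns its candidate w.o.p. whenever it is run.

For accuracy, normalize the batch averages as in Section 3.2. The proof of Lemma 3.4, with $a=\log^{2/3}d$ in (11), gives $D(Z)\le1$ with probability $1-o(1/d)$. W.o.p. $|Y_{2T}|\le3|V_{2T}|\le3/20$, $|\hat\mu|\le1/2$, and $\|\hat\Sigma\|\le4$. So the error for the averages is at most 1, and no symmetry is used. The number of records is $n_0\lceil\alpha^{-2}\rceil=O(d/(\alpha^2\varepsilon))$.

For privacy, Proposition 3.11 now gives (16) directly. Deleting a point increases $D$ by at most $8\tau_0$, by (18) below, and $L^2\tau_0=o(1)$. Hence $\mathcal T_{\emptyset,Z+x}\lesssim_{O(1)}\mathcal T_{\emptyset,Z}$. The rest of Section 3.3.4 applies with $p_X=0$. Finally, $\log(1/\delta)\le L^2/\log d$. ∎

## A Finite Implementation

**Weights.** The solution of (10) satisfies $1/(1+4|X|)\le u_i\le1$. On this range, the convex function defining it has a polynomially conditioned Hessian. So we can compute $u$ from below, to accuracy $d^{-4}$, in polynomial time. This can only shrink the support of $w$, and it changes $w$ in $\ell_1$ and $\Gamma$ by $o(1)$. The slack between Lemma 3.6 and Definition 3.1 absorbs the error.

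**The test.** Write (7) in terms of the Gram matrix of the vectors $\sqrt{w_j}g_j$ and the columns of $\sqrt W R$. By the proof of Lemma 3.2, feasible matrices have trace $O(1)$. The feasible set also contains a ball of inverse polynomial radius. Thus the ellipsoid method computes $h$ to accuracy $\zeta$ in polynomial time.

**The diffusion.** Use step size $s=d^{-20}$ and times $t_k=ks$. Start from $\hat V_0=\tilde Y_0=0$. At step $k$, abort if the computed value of $h(\hat V_k)$ exceeds 2. Otherwise set
$$\tilde Y_t=\tilde Y_{t_k}-(t-t_k)\hat V_k+\sqrt2\int_{t_k}^t\sigma_u\,dB_u\qquad(t_k\le t\le t_{k+1}).$$
Only the value at $t_{k+1}$ is needed, and it takes one Gaussian draw. Obtain $\hat V_{k+1}$ from $\hat V_k$ by $O(\log d)$ iterations of
$$v\leftarrow v-\tfrac12\big(\nabla F(v)-\tilde Y_{t_{k+1}}\big),$$
aborting if an iterate leaves the unit ball. Use $\tilde Y_{2T}$ for the candidate, and the largest computed value of $h$ in place of $H$. This takes polynomial time on every input.

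Let $\tilde V$ be the continuous path from 0 with $\nabla F(\tilde V_t)=\tilde Y_t$. W.o.p. the noise moves by $O(\sqrt s)$ during each step. Until an abort, the ball of radius $\bar r$ about $\hat V_k$ lies in $\Omega$, and the iteration contracts by a factor $3/4$ there. By induction, $|\hat V_k-\tilde V_{t_k}|\le s$, and $|\tilde V_t-\hat V_k|=O(\sqrt s)$ during step $k$.

Therefore $\tilde V$ solves (8) exactly for the driving process $B+\int g\,dt$, where
$$g_t=\frac{\tilde V_t-\hat V_k}{\sqrt2\,\sigma_t}.$$
Set $g=0$ after an abort or after the noise bound first fails. Since $\sigma_t\ge\sigma/T$, we have $\int|g|^2dt=O(sT^3d)=O(d^{-10})$. By Girsanov's theorem, the modified driving process is Brownian under another probability measure. The density between the two measures is within $e^{\pm1/d}$, w.o.p. under both.

By Lemma 3.7, the implemented acceptance probability lies w.o.p. between $\chi(H+2\zeta)$ and $\chi(H-2\zeta)$, where $H$ belongs to this exact solution. In Section 3, these changes cost a further factor $e^{O(\theta)}$ in (16). In Section 4 and in the accuracy proofs, $H\le1/2+\zeta$ w.o.p., so the acceptance probability remains 1. Both theorems therefore hold for the implementation.

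## B Additional Proofs

### B.1 The Convexity Test

*Proof of Lemma 3.2.* Let $\Lambda_*^\pm$ be the maximum over $e\ne0$ of $\sum_jw_jq_j^\pm\langle e,z_j\rangle^2/\sum_jw_j\langle e,z_j\rangle^2$. Then $\max_\pm\Lambda_*^\pm=5+\theta\Delta$. We show that $|\Lambda^\pm-\Lambda_*^\pm|\le36\eta$.

For a feasible point of (7), put
$$Q=\sum_jw_j|t_j|^2,\qquad Q_g=\sum_jw_j|g_j|^2+\frac\tau\eta\sum_{i,j}w_iw_j|\langle g_i,g_j\rangle|.$$
Apply (5) to each coordinate, with $\beta_j$ the corresponding coordinate of $w_jg_j$. Cauchy–Schwarz gives $\sum_jw_j\langle t_j,g_j\rangle\le\sqrt{2\eta QQ_g}$. The constraint then implies
$$1\ge Q-2\sqrt{2\eta QQ_g}+Q_g\ge(1-2\eta)Q.$$
Hence $\Lambda^\pm\le\Lambda_*^\pm/(1-2\eta)\le\Lambda_*^\pm+36\eta$.

Conversely, take $g=0$ and scalars $t_j=\langle e,z_j\rangle$ attaining $\Lambda^\pm_*$, normalized so that $Q=1$. Let $J$ be the set of indices in the support with $t_j^2>4\tau$, and let $m=\sum_Jt_j^2$. Applying (5) with $\beta=t1_J$ gives
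$$m^2\le2\eta m+2\tau\Big(\sum_J|t_j|\Big)^2\le2\eta m+m^2/2.$$
So $m\le4\eta$, and clipping costs at most $36\eta$.

Finally, $h(v)\le5$ implies $|v|\le1/4$ and $\Delta(v)\le0.251$. By (6), the Hessian then has spectrum in $[0.7,1.6]$. ∎

*Proof of Lemma 3.7.* For an affine function $t$, let $Q=\sum_jw_jt(x_j)^2$, and define $Q'$ in the same way. By (5), $t(x_j)^2\le2\eta\max\{Q,Q'\}$ on both supports. Hence $|Q-Q'|\le12\eta\max\{Q,Q'\}$, and so $t(x_j)^2\le4\eta Q$ on both supports. In particular, $|x_j|^2\le4\eta W$ there.

(1) We have $|\hat\mu'|=O(N^{-1/2})$ and
$$E=\Big(\frac W{W'}-1\Big)I+\frac1{W'}\sum_j(w'_j-w_j)x_jx_j^T-\hat\mu'\hat\mu'^T.$$
Its trace norm is at most $24d/N+26\eta\le1/8$.

(2) The same bounds give $|\varphi-\varphi'|=O(1/N)$ and $|\nabla\varphi-\nabla\varphi'|=O(N^{-1/2})$. Since $\operatorname{Re}\varphi\ge1/2$ and $|\nabla\varphi|\le1$, these estimates pass to $b$ and $\rho$. Finally, $1/(\theta\sqrt N)\le d^{-1/2}=o(r)$.

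(3) The terms $|v|$ and $|Sv'|$ differ by $O(\bar r)$. By (3), it suffices to show that the values of (7) differ by $O(\sqrt\tau+\bar r+\bar r\sqrt{N\tau})$. Primes now refer to the second sample at $v'$. The estimates in part 2 and the derivative formulas give $z_j'=z_j+\xi$ with $|\xi|=O(\bar r)$, and
$$|q_j'-q_j|=O(\bar r+|\langle v-v',x_j\rangle|).$$

Take a feasible $(R,g)$ for the first program. We showed above that $Q\le2$. Hence $|t_j|^2\le8\eta$ on both supports, and $W\|R\|^2\le2$. Define
$$g'_j=g_j\ \text{ if }w_j'\le w_j,\qquad g_j'=t_j-\frac{w_j}{w_j'}(t_j-g_j)\ \text{ otherwise}.$$
Then $w_j'|t_j-g_j'|^2\le w_j|t_j-g_j|^2$. In the second case, $w'_jg'_j=w_jg_j+(w_j'-w_j)t_j$.

For a family of vectors $y$, let $\mathcal N(y)=(\sum_{i,j}|\langle y_i,y_j\rangle|)^{1/2}$. Shrinking individual vectors does not increase $\mathcal N$. Every signed sum of the $y_j$ has norm at most $\mathcal N(y)$, so $\sum_j|\langle e,y_j\rangle|\le|e|\mathcal N(y)$ for every vector $e$. Expanding the square gives $\mathcal N(y+y')\le\mathcal N(y)+\sum_j|y'_j|$. Therefore $\mathcal N(w'g')\le\mathcal N(wg)+6\sqrt{8\eta}$.

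Now replace $t_j$ by $t_j'=t_j+R\xi$. The square root of the second program's constraint is at most $1+O(\sqrt\tau+\bar r)$. Rescaling restores feasibility and loses $O(\sqrt\tau+\bar r)$ in the objective.

It remains to compare the objectives before rescaling. By Cauchy–Schwarz, replacing $q$ by $q'$ costs at most
$$\Big(\sum_jw_j|q_j-q'_j|^2\Big)^{1/2}(4\tau Q)^{1/2}=O(\bar r\sqrt{N\tau}).$$
Replacing $w$ by $w'$ costs $O(\tau)$, and replacing $t$ by $t'$ costs $O(\bar r)$. Exchanging the two samples gives the reverse inequality. ∎

### B.2 Stable Weights

*Proof of Lemma 3.6.* (1) If $\ell_{ij}=1$, including the case $i=j$, then (10) gives $4u_iu_j<1$. So one of $w_i,w_j$ is zero. On the support of $w$ in $X$, it follows that $\tilde P_{ii}<\eta$, and then that $|\tilde P_{ij}|<\tau$ for $i\ne j$. The matrix $P$ satisfies the same bounds on $Z$.

For any coefficients $\beta$, Cauchy–Schwarz gives $(\sum_j\beta_jt(x_j))^2\le(\beta^TP\beta)\sum_{z\in Z}t(z)^2$. Also $\tilde P\succeq P$ on $X$. Splitting the sum between $X$ and $Z$ proves (5) for the block diagonal matrix with blocks $2\tilde P$ and $2P$. The covariance is nonsingular because $\Sigma_Z$ is. Finally, $W\ge|X|-4\Gamma\ge N/4$.

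For the other parts we need a stability bound for (10). Suppose a positive vector $u'$ satisfies $u_i'+\sum_j\kappa'_{ij}u_i'u_j'=1-e_i$, with $\kappa'$ symmetric and nonnegative. Then
$$u_i-u_i'+\sum_j\kappa_{ij}'(u_iu_j-u'_iu'_j)=e_i+\sum_j(\kappa'_{ij}-\kappa_{ij})u_iu_j.$$
Let $s_i=1$ if $u_i\ge u_i'$, and $s_i=-1$ otherwise. Multiply by $s_i$ and sum over $i$. Since $(s_i+s_j)(u_iu_j-u_i'u_j')\ge0$, we obtain
$$\|u-u'\|_1\le\|e\|_1+\sum_{i,j}|\kappa'_{ij}-\kappa_{ij}|u_iu_j.\tag{$*$}$$

(2) Add a point with index 0. On the old indices, $\kappa'=\kappa$ and $e_i=\kappa'_{i0}u'_iu_0'$. Equation (10) for the new point gives $\|e\|_1\le1$. So $(*)$ bounds the change on the old indices by 1, and the claim follows.

(3) Delete $z\in Z$. By the Sherman–Morrison formula,
$$P'(x,x')=P(x,x')+\frac{P(x,z)P(z,x')}{1-P(z,z)}.\tag{18}$$
The entries on the remaining reference points change by at most $8\tau_0^2$. This proves the claim about $D$.

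Consider $x_i,x_j\in X$ with $P(x_i,x_i),P(x_j,x_j)\le1$. For $y\in Z$, put $f_y=P(x_i,y)$ and $g_y=P(x_j,y)$. Then $\sum_yf_y^2=P(x_i,x_i)\le1$. After the deletion this sum is at most 3, and each remaining entry has changed by at most $4\tau_0$. The same holds for $g$. By (18),
$$\tilde P'_{ij}-\tilde P_{ij}=\frac{f_zg_z-\mathrm{sh}(f_z)\mathrm{sh}(g_z)}{1-P(z,z)}+\sum_{y\ne z}\Big(\frac{\mathrm{sh}(f'_y)\mathrm{sh}(g'_y)}{1-P'(y,y)}-\frac{\mathrm{sh}(f_y)\mathrm{sh}(g_y)}{1-P(y,y)}\Big).$$
The first term is $O(\gamma)$. Since $|\mathrm{sh}(a)|\le a^2/\gamma$, all four shrunken vectors have $\ell_1$ norm $O(1/\gamma)$. So the sum is $O(\tau_0/\gamma)=O(\gamma)$. Hence $\ell_{ij}$ changes by $O(\gamma/\tau)=O(L^{-4})$.

If instead $P(x_i,x_i)>1$, then $\ell_{ii}=1$ and $\ell_{ij}=0$ for $j\ne i$, both before and after the deletion. In all cases, $|\kappa_{ij}'-\kappa_{ij}|=O(L^{-4}\log d)\,\kappa_{ij}$. Since $\sum_{i,j}\kappa_{ij}u_iu_j=\Gamma\le2L^3$, the bound $(*)$ gives $\|u-u'\|_1=o(1)$. ∎

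### B.3 Uniform Convergence

**Lemma B.1.** *Let $\mathbb E_k$ be the average over $k\ge d$ independent samples from a subgaussian distribution with mean $0$ and covariance $I$. With probability $1-e^{-\Omega(d)}$,*
$$\sup_{|v|\le1}\big\|(\mathbb E_k-\mathbb E)\,e^{i\langle v,x\rangle}xx^T\big\|=O(\sqrt{d/k}).$$

*Proof.* Treat the real and imaginary parts separately. It suffices to bound the quadratic form on a $1/4$-net of the sphere of size $9^d$. Fix $e$ in the net. Put $m=\sqrt{k/d}$ and $a(x)=\min\{\langle e,x\rangle^2,m\}$.

The remainder $\langle e,x\rangle^2-a(x)$ is nonnegative and subexponential, with mean $O(1/m)$. By Bernstein's inequality, its empirical mean is $O(1/m)$ except with probability $e^{-3d}$.

For the truncated part, symmetrization and contraction with random signs $s_j$ bound the expected supremum over $v$ by
$$\frac{O(1)}k\Big(\mathbb E\Big|\sum_js_ja(x_j)x_j\Big|+\mathbb E\Big|\sum_js_ja(x_j)\Big|\Big)=O(\sqrt{d/k}).$$
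The functions in this class are bounded by $m$ and have variance $O(1)$. By Bousquet's form of Talagrand's inequality [BLM13, Theorem 12.5], the supremum exceeds its mean by at most $O(\sqrt{d/k}+md/k)=O(\sqrt{d/k})$, except with probability $e^{-3d}$. A union bound over the net completes the proof. ∎
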